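\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{example*}{Example 1 revisited}
\newcommand{\bN}{\mathbf{N}}

\begin{document}

\title{Cooperative Data Exchange without\\ Packet Distribution Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cooperative data exchange is considered for a fully connected network of $N$ nodes, each of which holds some of the $K$ packets of a file and does not know which packets the others hold. Packets have $L$ bits, the nodes share randomness, no errors are allowed, and every broadcast bit is counted. Let $R^*$ be the optimal number of transmissions when the packet distribution is known. We give a protocol, running in expected polynomial time, that uses $(1+o(1))R^*L$ bits in expectation on every packet distribution, provided that $L\gg\log K$ and $R^*L\gg N\log N$. We then determine the worst-case excess over $R^*L$ for protocols in which an arbitrary discussion of the packet distribution is followed by a fixed number $M$ of data rounds. For long files and $\min\{N,L\}\ge 8000M^3$, the excess is $\sqrt{\min\{N,L\}}$ bits per packet up to logarithmic factors, whereas publishing the distribution takes $N$ bits per packet. One round of linear coding achieves this. The converse allows nonlinear coding and packet splitting, and it weakens only polynomially with $M$. The first protocol also extends to multi-party set reconciliation over a broadcast channel.
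\end{abstract}

\begin{IEEEkeywords}
Cooperative data exchange, universal coding, protocol overhead, set reconciliation
\end{IEEEkeywords}

\section{Introduction}

A file of $K$ packets, each $L$ bits long, is scattered over $N$ nodes that share a lossless broadcast channel. Every node wants the whole file. This is the \emph{Cooperative Data Exchange} (CDE) problem of El Rouayheb, Sprintson and Sadeghi~\cite{ERSS}. The smallest number $R^*$ of coded packets that must be broadcast is the value of an integer linear program, and optimal schemes can be found in polynomial time~\cite{SSBE,CW,MPEGR,Ding}. Li and Gastpar~\cite{LG} showed that the coefficient matrix of an optimal scheme can always be chosen to generate a maximum distance separable code.

The count $R^*$ treats the packet distribution, that is, the table of who holds what, as freely available. The table is used to decide who transmits and which packets are combined, and the receivers must know these choices in order to decode. Typically, however, the table results from packet losses, and each node sees only its own row. Publishing it takes $NK$ bits, which exceeds the size of the file when $N>L$. Attaching a dense coefficient vector to each transmission takes at least $K$ bits per transmission.

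Li and Gastpar observed that part of the table can be ignored. Their scheme needs to know only how many packets a silent node holds. It does use the rows of the senders, and there can be $R^*$ senders. This raises two questions: (1) Can $R^*$ be approached when every node knows only its own row and all communication is charged? (2) How many extra bits does this ignorance cost?

\subsection{Main Contributions}

We study zero-error protocols with shared randomness and measure their expected length.
\begin{itemize}
\item[(1)] We give a protocol that, on every packet distribution, exceeds $R^*L$ bits by at most $R^*\sqrt L+N$ times logarithmic factors. Its cost is $(1+o(1))R^*L$ whenever $L\gg\log K$ and $R^*L\gg N\log N$.
\item[(2)] For fixed $N$ and $L$ and for $K\to\infty$, we show that an excess of $O(\sqrt{\min\{N,L\}}\log^2(NL))$ bits per packet suffices.
\item[(3)] We prove a converse for protocols with $M$ data rounds. For fixed $M$ and sufficiently large $N$ and $L$, it matches (2) up to logarithmic factors. It matches the worst case of (1) in the same sense when $L\le N\le K$. The usual CDE model, in which a node codes over its initial packets, is the case $M=1$.
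\end{itemize}
We also extend (1), with a small error probability, to sets of items that carry no agreed indices.

\subsection{Further Related Work}

CDE is an instance of communication for omniscience~\cite{CN}. The closest earlier result is the universal protocol of Tyagi and Watanabe~\cite{TW}, which attains the optimal omniscience rate without knowing the source distribution. That protocol recovers all observations. If the packets are taken as its samples, the observations include the table itself, which can add on the order of $N$ bits per packet. Here only the file is wanted, and the saving comes from leaving most of the table undisclosed.

The cost of such side information is a familiar concern in network coding~\cite{Ho}. The capacity theorem for wireless erasure networks~\cite{Dana} supplies the erasure locations to the decoder, and Haeupler and Karger~\cite{HK} account for coefficient headers in dynamic networks. For two parties, set reconciliation~\cite{MTZ} exchanges the missing items at nearly optimal cost without prior knowledge of which items are missing. The multi-party method of Mitzenmacher and Pagh~\cite{MP} uses messages whose size is proportional to the number of items not held by everyone, which can be of order $NR^*$. We know of no earlier bounds on the excess over $R^*L$ of the kind given here.

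Several of our tools are borrowed. The greedy choice of rates and the merging of tight sets go back to Edmonds~\cite{Edm}, and are used for CDE in~\cite{MPEGR,Ding}. The clustering of nodes with similar sets in Section~\ref{sec:long} is in the spirit of the common-neighborhood clustering of Blikstad et al.~\cite{BJMY}. The converse uses conditionally independent copies, as in the work of Zhang and Yeung~\cite{ZY}.

\subsection{Organization}

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:main} states the results. Section~\ref{sec:alg} shows how the nodes agree on who sends what, and Section~\ref{sec:code} turns this agreement into a code. Sections~\ref{sec:long} and~\ref{sec:rec} treat long files and set reconciliation. Section~\ref{sec:con} lists what remains open. The converse is proved in the Appendix.

\section{System Model and Definitions}\label{sec:model}

Write $[n]=\{1,\dots,n\}$. Logarithms are binary, and the constants in $O(\cdot)$ are absolute. The node set is $\bN=[N]$ with $N\ge2$. The file is $P=(P_1,\dots,P_K)$ with $P_j\in\{0,1\}^L$, and $P_A=(P_j)_{j\in A}$.

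Node $i$ holds the packets indexed by $X_i\subseteq[K]$ and misses those indexed by $Z_i=[K]\setminus X_i$. For $I\subseteq\bN$ put $X_I=\bigcup_{i\in I}X_i$ and $Z_I=[K]\setminus X_I$. For a vector $r$ put $r(I)=\sum_{i\in I}r_i$. The \emph{packet distribution} is $E=(X_1,\dots,X_N)$, and we assume only that $X_{\bN}=[K]$.

When $E$ is known, the optimal number of transmissions $R^*=R^*(E)$ is the minimum of $r(\bN)$ over nonnegative integer vectors satisfying~\cite{CW}
\begin{equation}\label{eq:sw}
r(\bN\setminus I)\ge|Z_I|\qquad\text{for all nonempty }I\subseteq\bN .
\end{equation}
Packet splitting and nonlinear coding save less than one packet~\cite{CN,Ding}, so $R^*L$ is the natural benchmark. With $\mu=\max_i|Z_i|$ we have
\begin{equation}\label{eq:mu}
\mu\le R^*\le2\mu .
\end{equation}
For the upper bound, charge each packet of $Z_1$ to one of its holders and set $r_1=\mu$.

In our model, node $i$ initially knows only $N$, $K$, $L$, its index $i$, the set $X_i$, the packets $P_{X_i}$ and a random string shared by all nodes.

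\begin{definition}[$M$-round protocol]
An $M$-round protocol consists of a control phase followed by $M$ data rounds.
\begin{itemize}
\item In the control phase, bits are broadcast one at a time, with no limit on interaction. The earlier bits and the shared randomness determine who speaks next and when the phase ends. A bit may depend on these and on the speaker's set $X_i$.
\item In a data round, every node broadcasts a string. The string is an arbitrary function of the node's initial knowledge and of everything broadcast before that round. Given the shared randomness and the earlier broadcasts, the possible strings of a node form a prefix-free set.
\end{itemize}
At the end every node must output $P$ without error. The \emph{cost} on $E$ is the expected total number of broadcast bits, maximized over files.
\end{definition}

\begin{definition}[Redundancy]
The redundancy of a protocol is the maximum over $E$ of its cost on $E$ minus $R^*(E)L$. The infimum of the redundancy over all $M$-round protocols is denoted by $\rho_M(N,K,L)$.
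\end{definition}

Clearly $\rho_M\le\rho_1$. We call an object \emph{public} if it is determined by the shared randomness and the bits broadcast so far. Our control phases make the following object public.

\begin{definition}[Plan]
A plan assigns to each node $i$ an integer rate $r_i\ge0$ and a support $S_i\subseteq X_i$. With $S_I=\bigcup_{i\in I}S_i$, the plan is \emph{valid} if
\begin{equation}\label{eq:valid}
|Z_v\setminus S_I|\le r(\bN\setminus I)\qquad\text{for all }v\in\bN\text{ and all }I\subseteq\bN .
\end{equation}
\end{definition}

Node $i$ will send $r_i$ packets' worth of combinations of $P_{S_i}$. Any solution of~\eqref{eq:sw} with $S_i=X_i$ is a valid plan, but making it public reveals all of $E$.

\begin{example}
Let $K=9$, $X_1=\{1,2,3,4,5\}$, $X_2=\{4,5,6,7,8\}$ and $X_3=\{2,3,4,5,9\}$. The constraints for $I=\{1,3\}$ and $I=\{2\}$ give $r_2\ge3$ and $r_1+r_3\ge4$. The vector $(3,3,1)$ satisfies~\eqref{eq:sw}, so $R^*=7$. These rates form a valid plan with $S_1=X_1$, $S_2=X_2$ and $S_3=\{9\}$. Node 3 therefore needs to disclose only one index.
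\end{example}

\section{Main Results}\label{sec:main}

The first theorem compares the cost with $R^*$ on each individual packet distribution.

\begin{theorem}\label{thm:finite}
For every integer $\gamma\ge1$ there is a one-round protocol whose cost on every packet distribution is at most
\begin{equation}\label{eq:finite}
\Big(1+\frac2\gamma\Big)R^*L+O\big((\gamma R^*\log 2K+N)\log2\gamma+N\log N\big).
\end{equation}
Each node runs in expected time polynomial in $N$, $K$ and $L$.
\end{theorem}

Suppose that $L/\log 2K\to\infty$ and $N\log N=o(R^*L)$. If $\gamma$ grows slowly enough, then~\eqref{eq:finite} equals $(1+o(1))R^*L$. The choice $\gamma=\lceil\sqrt L\rceil$ instead bounds the excess over $R^*L$ by
\begin{equation}\label{eq:sqrtL}
O\big((R^*\sqrt L\log2K+N)\log2L+N\log N\big).
\end{equation}
For long files, $\sqrt L$ can be replaced by $\sqrt N$ when that is smaller.

\begin{theorem}\label{thm:long}
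For all $N\ge2$ and $L\ge1$,
\[
\limsup_{K\to\infty}\frac{\rho_1(N,K,L)}{K}=O\Big(\sqrt{\min\{N,L\}}\,\log^2(NL)\Big).
\]
\end{theorem}

Neither square root can be improved with few data rounds.

\begin{theorem}\label{thm:converse}
Let $M\ge1$, $n=10M$ and
\[
m_0=\min\Big\{\sqrt L,\ \sqrt{\frac N{2n}},\ \frac K{2n^4}\Big\}.
\]
If $m_0\ge2n$, then $\rho_M(N,K,L)\ge Km_0/(8n^4)$.
\end{theorem}

The proof is in the Appendix, and its idea is as follows. If the redundancy is small, the transcript is nearly a function of the file alone. A sender would then have sent the same message had it held a quite different set of packets. Such a message is of little use to nodes whose sets almost coincide with the sender's. Overheard messages relax this constraint, but only by a limited amount in each round.

\begin{corollary}\label{cor:main}
There are absolute constants $c,C>0$ with the following properties.
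\begin{itemize}
\item[(1)] If $\min\{N,L\}\ge8000M^3$, then for all sufficiently large $K$,
\[
cM^{-9/2}\sqrt{\min\{N,L\}}\ \le\ \frac{\rho_M(N,K,L)}K\ \le\ C\sqrt{\min\{N,L\}}\,\log^2(NL).
\]
\item[(2)] If $CM^{10}\le L\le N\le K$, then $cM^{-8}K\sqrt L\le\rho_M(N,K,L)\le CK\sqrt L\log^2K$.
\end{itemize}
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:long} and from~\eqref{eq:sqrtL} with $R^*\le K$. In (1), for large $K$ we have $m_0\ge\sqrt{\min\{N,L\}/(2n)}\ge2n$. In (2) we have $m_0\ge\sqrt L/(2n^4)\ge2n$. Theorem~\ref{thm:converse} gives both lower bounds.
\end{proof}

\section{Algorithm}\label{sec:alg}

This section describes the control phase for Theorem~\ref{thm:finite}. A few nodes, called \emph{anchors}, publish their sets. The other senders disclose just enough for the anchors to decode. We then show that every other node can decode as well. For now, assume that $\mu\ge1$ is public.

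\subsection{Selecting the Rates}

Fix integers $s\ge0$ and $R\ge\mu+2s$. For nonempty $I$, define the slack
\[
\Delta(I)=R-|Z_I|-r(I),
\]
and call $I$ \emph{tight} if $\Delta(I)=0$. Since $|X_I|$ is submodular,
\begin{equation}\label{eq:sub}
\Delta(I\cup J)+\Delta(I\cap J)\le\Delta(I)+\Delta(J)\qquad\text{whenever }I\cap J\ne\emptyset .
\end{equation}
Nodes with positive rate are \emph{senders}. Algorithm~\ref{alg:rates} maintains a partition $\mathcal G$ of the senders into \emph{groups}. The anchors are the nodes that become senders in the first sweep.

\begin{algorithm}[ht]
\caption{Rate selection}\label{alg:rates}
\begin{algorithmic}[1]
\State \textbf{Input:} $s\ge0$ and $R\ge\mu+2s$. \textbf{Initialization:} $r=0$, $\mathcal G=\emptyset$.
\For{sweep $=1,2$}
\For{$i=1,\dots,N$ with $r_i=0$}
\State Node $i$ finds $\mathcal J\subseteq\mathcal G$ minimizing $\delta=\Delta(J\cup\{i\})$, where $J$ is the union of the groups in $\mathcal J$.
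\State Node $i$ broadcasts whether $\delta>s$ (sweep 1) or whether $\delta>0$ (sweep 2).
\If{the answer is yes}
\State Node $i$ broadcasts $\mathcal J$ and the list $Z_i$ (sweep 1) or $Z_J\setminus Z_i$ (sweep 2).
\State Set $r_i=\delta$ and replace the groups in $\mathcal J$ by the single group $J\cup\{i\}$.
\EndIf
\EndFor
\EndFor
\State Return \textbf{True} if $r(\bN)=R$, and \textbf{False} otherwise.
\end{algorithmic}
\end{algorithm}

The broadcasts in line 7 make $Z_{J\cup\{i\}}$ and $\delta$ public. Hence each node can carry out line 4 on its own.

\begin{lemma}\label{lem:rates}
Algorithm~\ref{alg:rates} has the following properties.
\begin{itemize}
\item[(1)] At all times every slack is nonnegative and every group is tight.
\item[(2)] It returns \textbf{True} if and only if $R\ge R^*$.
\item[(3)] If $s\ge1$ and $v$ is not an anchor, there is a nonempty set $A_v$ of anchors with $r(A_v)+|Z_v\cap Z_{A_v}|\ge R-s$.
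\item[(4)] The number $g$ of anchors is at most $R/(s+1)$. The lists contain at most $2g\mu$ packet indices in total.
\end{itemize}
\end{lemma}

\begin{proof}
(1) The claim holds initially because $R\ge\mu$. Assume that it holds when node $i$ is considered. We show that
\begin{equation}\label{eq:delta}
\delta=\min_{I\ni i}\Delta(I).
\end{equation}
Take any $I\ni i$. Deleting from $I$ a node other than $i$ with rate zero does not increase its slack. If $I$ meets a group $J'$, then~\eqref{eq:sub} gives $\Delta(I\cup J')\le\Delta(I)$, because $\Delta(J')=0$ and $\Delta(I\cap J')\ge0$. So the minimum is attained by $i$ together with a union of groups, which proves~\eqref{eq:delta}. Setting $r_i=\delta$ therefore keeps all slacks nonnegative and makes the new group tight.

(2) If $r(\bN)=R$, then nonnegativity of the slacks is exactly~\eqref{eq:sw}, so $R\ge R^*$. Conversely, let $R\ge R^*$, and let $r'$ satisfy~\eqref{eq:sw} with $r'(\bN)=R$. At termination every node lies in a tight set: a sender lies in its group, and every other node had $\delta=0$ in sweep 2. By~\eqref{eq:sub}, the union of two intersecting tight sets is tight. The maximal tight sets $I_1,I_2,\dots$ thus partition $\bN$, and
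\[
r(\bN)=\sum_q\big(R-|Z_{I_q}|\big)\ge\sum_qr'(I_q)=R .
\]
The reverse inequality is $\Delta(\bN)\ge0$.

(3) In sweep 1 node $v$ had $\delta\le s$, while $\Delta(\{v\})\ge2s>s$. Its minimizing set $J$ was therefore nonempty, and it consisted of anchors. Take $A_v=J$.

(4) Every anchor has rate at least $s+1$, and $r(\bN)\le R$. The anchors list at most $g\mu$ indices, and after sweep 1 we have $\sum_{J'\in\mathcal G}|Z_{J'}|\le g\mu$. Slacks never increase, so by~\eqref{eq:delta} a node that joins in sweep 2 has $0<\delta\le s$. As in (3), this forces $\mathcal J\ne\emptyset$. Its joining then lowers the last sum by at least $|Z_J\setminus Z_i|$. Hence sweep 2 lists at most $g\mu$ indices.
\end{proof}

\subsection{Selecting the Supports}

Suppose that Algorithm~\ref{alg:rates} has returned \textbf{True}. We say that a set $D$ of packets \emph{fits} a family of disjoint node sets $J_1,\dots,J_p$ if $D$ can be partitioned into $D_1,\dots,D_p$ with $D_q\subseteq X_{J_q}$ and $|D_q|\le r(J_q)$ for every $q$.

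\begin{lemma}\label{lem:fit}
If $J$ is tight, $D\subseteq X_J$ and $|D|\le r(J)$, then $D$ fits every partition of $J$.
\end{lemma}

\begin{proof}
For $D'\subseteq D$, let $I$ be the union of the parts that hold no packet of $D'$. By Hall's theorem it suffices to show that $|D'|\le r(J\setminus I)$. This is clear if $I=\emptyset$. Otherwise $D'\subseteq Z_I\setminus Z_J$, and $|Z_I|-|Z_J|\le r(J)-r(I)$ because $\Delta(I)\ge0=\Delta(J)$.
\end{proof}

Algorithm~\ref{alg:supports} undoes the merges one by one. Along the way it assigns the missing packets of each anchor to individual senders.

\begin{algorithm}[ht]
\caption{Support selection}\label{alg:supports}
\begin{algorithmic}[1]
\State \textbf{Initialization:} $S_i=X_i$ for anchors, and $S_i=\emptyset$ for all other nodes.
\For{each anchor $c$}
\State $D=Z_c$
\For{each sender $i$, in reverse order of joining}
\State Let $\mathcal G_i$ be the family of groups just before $i$ joined.
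\State Node $i$ lists a set $D_i\subseteq D\cap X_i$ with $|D_i|\le r_i$ such that $D\setminus D_i$ fits $\mathcal G_i$.
\State $S_i=S_i\cup D_i$ and $D=D\setminus D_i$.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:valid}
Line 6 of Algorithm~\ref{alg:supports} can always be carried out, and the resulting plan is valid.
\end{lemma}

\begin{proof}
The set of all senders has rate $R$ and nonnegative slack. It is therefore tight and holds every packet. By Lemma~\ref{lem:fit}, $Z_c$ fits the final groups.

Assume inductively that $D$ fits the groups present just after $i$ joined. Apply Lemma~\ref{lem:fit} to the share of the group that $i$ created, with that group partitioned into $\{i\}$ and the groups it absorbed. This yields a suitable $D_i$. Node $i$ can find such a set, since it knows $X_i$ and the sets $X_J$ for $J\in\mathcal G_i$. At the end $D$ fits the empty family, so $D=\emptyset$. The sets $D_i$ thus partition $Z_c$, and
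\begin{equation}\label{eq:anchor}
|Z_c\setminus S_I|\le r(\bN\setminus I)\qquad\text{for every anchor }c\text{ and every }I .
\end{equation}

Now let $v$ be a node that is not an anchor, and put $\varphi(I)=r(I)+|Z_v\setminus S_I|$. This function is supermodular, and~\eqref{eq:valid} asks for $\varphi(I)\le R$. If $I$ contains an anchor $c$, then $S_I\supseteq X_c$. Hence $Z_v\setminus S_I\subseteq Z_c\setminus S_I$, and~\eqref{eq:anchor} gives $\varphi(I)\le R$.

Suppose that $I$ contains no anchor. If $s=0$, all senders are anchors, so $\varphi(I)=|Z_v|\le R$. If $s\ge1$, the set $A_v$ of Lemma~\ref{lem:rates} is disjoint from $I$ and has $\varphi(A_v)\ge R-s$. Since $I\cup A_v$ contains an anchor,
\[
\varphi(I)\le\varphi(I\cup A_v)+\varphi(\emptyset)-\varphi(A_v)\le R+\mu-(R-s)\le R. \qedhere
\]
\end{proof}

\subsection{Complexity}\label{sec:complexity}

The nodes first compute $\mu$. Each in turn announces in unary by how much it raises the running maximum of $|Z_i|$. This takes $N+\mu$ bits. If $\mu=0$, the protocol stops.

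Otherwise put $s=\lfloor\mu/\gamma\rfloor$. The candidates for $R$ are the numbers $\mu+2s+q(s+1)$, $q=0,1,\dots$, up to the first one that is at least $2\mu$. There are at most $\gamma+1$ candidates, and none exceeds $3\mu$. By~\eqref{eq:mu} and Lemma~\ref{lem:rates}(2), binary search finds the smallest candidate $R\ge R^*$ in $O(\log2\gamma)$ runs of Algorithm~\ref{alg:rates}. It satisfies
\begin{equation}\label{eq:R}
R\le R^*+2s\le(1+2/\gamma)R^* .
\end{equation}
Algorithm~\ref{alg:supports} is then run once, for this $R$.

Each run has at most $3\mu$ senders and at most $3\mu/(s+1)\le3\gamma$ anchors, and it names each group at most once. A packet index, a group name or the length of a list takes $O(\log2K)$ bits. By Lemma~\ref{lem:rates}(4), one run takes $O(N+\gamma\mu\log2K)$ bits. For each anchor, Algorithm~\ref{alg:supports} sends at most $3\mu$ lists with at most $\mu$ indices in total. The whole procedure therefore takes
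\begin{equation}\label{eq:control}
O\big((\gamma R^*\log2K+N)\log2\gamma\big)
\end{equation}
bits. Line 4 of Algorithm~\ref{alg:rates} minimizes a coverage function minus a modular function, which is a minimum-cut problem. Line 6 of Algorithm~\ref{alg:supports} is a maximum-flow problem. Both take polynomial time.

\begin{example*}
Run Algorithm~\ref{alg:rates} with $R=7$ and $s=1$. Nodes 1 and 2 become anchors with rate 3, and node 2 may choose to form the group $\{1,2\}$, which misses only packet 9. Node 3 has $\delta=1$, so it joins in sweep 2 and lists $\{9\}$. In Algorithm~\ref{alg:supports} it takes packet 9 for both anchors. The result is the plan of Example 1.
\end{example*}

\section{Code Construction}\label{sec:code}

A valid plan is turned into a code by the usual random linear hashing. Each node can test decodability before any data are sent, which removes the error probability.

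\begin{lemma}\label{lem:code}
Once a valid plan is public, the exchange can be completed with $O(N)$ further control bits in expectation and one data round of $r(\bN)L+O(N\log N)$ bits.
\end{lemma}

\begin{proof}
Let $\beta=\lceil2\log N\rceil+2$. From the shared randomness, draw for each $i$ a uniform binary matrix with $r_iL+\beta$ rows, acting on the bits of $P_{S_i}$. Node $v$ can decode from these hashes unless all of them vanish on some nonzero file $w$ supported on $Z_v$.

For such a $w$, let $I$ be the set of nodes $i$ for which $w$ vanishes on $S_i$. Then $w$ is supported on $Z_v\setminus S_I$. By~\eqref{eq:valid}, $I\ne\bN$, and at most $2^{Lr(\bN\setminus I)}$ files $w$ give this $I$. For each of them, all hashes vanish with probability $2^{-Lr(\bN\setminus I)-\beta|\bN\setminus I|}$. Summing over $I$, node $v$ fails with probability at most $(1+2^{-\beta})^N-1\le1/(2N)$.

Failure is a rank condition that depends only on $Z_v$ and public information. Each node reports it with one bit, and the matrices are redrawn until no node fails. At most two draws are needed in expectation. The nodes then broadcast their hashes.
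\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
By Lemma~\ref{lem:valid}, the procedure of Section~\ref{sec:complexity} makes public a valid plan with $r(\bN)=R$. Combine~\eqref{eq:R}, \eqref{eq:control} and Lemma~\ref{lem:code}.
\end{proof}

\section{Long Files}\label{sec:long}

This section proves Theorem~\ref{thm:long}. Here $N$ and $L$ are fixed, and $o(\cdot)$ refers to $K\to\infty$, uniformly in $E$. We make no claim about running time.

Since $\binom KaN^{-3a}\le(1+N^{-3})^K$, a list of $a$ packet indices can be sent with
\begin{equation}\label{eq:list}
3a\log N+2K/N^3+O(\log 2K)
\end{equation}
bits. The protocol of Theorem~\ref{thm:finite} sends $O(N^2+N\log2\gamma)$ lists with $O(\gamma K\log2\gamma)$ indices in total. Encoding them by~\eqref{eq:list} and taking $\gamma=\lceil\sqrt L\rceil$ gives
\[
\rho_1\le O(K\sqrt L\log N\log2L)+o(K).
\]
It remains to prove the bound with $\sqrt N$. We design a rule that adds each packet to the supports of some of its holders, and then show how to apply the rule with little communication.

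\subsection{A Rule for One Packet}

Let $e$ be a random nonempty subset of $\bN$ with a known distribution. It represents the set of holders of a packet. Let $y\ge0$ be a real vector that minimizes $y(\bN)$ subject to
\begin{equation}\label{eq:lp}
y(\bN\setminus I)\ge\Pr[e\cap I=\emptyset]\qquad\text{for all nonempty }I .
\end{equation}
The choice $y_i=\Pr[\min e=i]$ is feasible, so $y(\bN)\le1$.

For each node $c$ there is a random ordering of $\bN$, starting with $c$ and independent of $e$, in which the first member $f_c$ of $e$ satisfies
\begin{equation}\label{eq:order}
\Pr[f_c=i]\le y_i\qquad\text{for all }i\ne c .
\end{equation}
To see this, consider $F(J)=\Pr[e\subseteq J]$ on subsets of $\bN\setminus\{c\}$. This function is nondecreasing and supermodular, it has $F(\emptyset)=0$, and $y(J)\ge F(J)$ for all $J$. By Edmonds' theorem~\cite{Edm}, any such vector dominates a convex combination of the vectors of marginal values of $F$ along orderings. Each of these vectors equals $(\Pr[f_c=i])_{i\ne c}$ for one fixed ordering.

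Put $\theta=N^{-1/2}$ and $\lambda=1+\ln(NL)$. Call $c$ \emph{near} $v$ if, with probability at most $7\theta$, one of the two belongs to $e$ and the other does not. In particular, $v$ is near itself. We declare some nodes \emph{exposed} as follows. While some $v$ has unexposed near nodes of total $y$-weight at least $\theta$, call $v$ a \emph{center} and expose those nodes. There are at most $\sqrt N$ centers. Afterwards, the unexposed nodes near any given node have weight less than $\theta$.

The rule selects a set $\Sigma\subseteq e$. It is the union of the following four selections, which use independent randomness.
\begin{itemize}
\item[(a)] Select the smallest member of $e$.
\item[(b)] Select all exposed members of $e$.
\item[(c)] Make each node $c$ \emph{active} independently with probability $1-\exp(-\lambda y_c/\theta)$. Select $f_c$ for every active $c$.
\item[(d)] For each $v$, draw its ordering, and then mark each node $c\ne v$ near $v$ independently with a probability $q_c$. If $v\notin e$, select the first marked member of $e$, if there is one. Let $G_{vc}$ be the event that $c$ is selected in this way.
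\end{itemize}
In (d), the numbers $q_c$ are chosen successively along the ordering so that, given the ordering, $G_{vc}$ has the same probability as $\{f_v=c\}$. This is possible because $f_v=c$ implies that $v\notin e$, that $c\in e$ and that no earlier node belongs to $e$.

\begin{lemma}\label{lem:rule}
For all $v$ and $I$, we have $\Pr[v\notin e,\ \Sigma\cap I=\emptyset]\le y(\bN\setminus I)+1/(NL)$.
\end{lemma}

\begin{proof}
First let $y(I)\ge\theta$. The set $I$ has no active node with probability at most $\exp(-\lambda)\le1/(NL)$. Condition on a set of active nodes that includes some $c\in I$. Then $\Sigma\cap I=\emptyset$ implies $f_c\notin I$, which has probability at most $y(\bN\setminus I)$ by~\eqref{eq:order}.

Now let $y(I)<\theta$. We may assume that $\Pr[v\notin e]>y(\bN)-\theta$, since otherwise the claim is immediate. Split $I$ into the set $I_1$ of nodes near $v$ and the rest $I_2$. Put
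\[
G=\bigcup_{c\in I_1\setminus\{v\}}G_{vc},\qquad\Gamma=\{v\notin e\}\setminus G .
\]
The events $G_{vc}$ are disjoint, so~\eqref{eq:order} gives
\[
\Pr[G]\le y(I_1)<\theta,\qquad \Pr[\Gamma]=\sum_{i\notin I_1\cup\{v\}}\Pr[f_v=i]\le y(\bN\setminus I_1).
\]

Let $c\in I_2$. The probabilities $\Pr[c\in e,v\notin e]$ and $\Pr[v\in e,c\notin e]$ sum to more than $7\theta$. Their difference is $\Pr[v\notin e]-\Pr[c\notin e]$, which exceeds $-\theta$ because $\Pr[c\notin e]\le y(\bN)$. Hence the first of them exceeds $3\theta$, and $\Pr[\Gamma,\ c\in e]\ge2\theta$.

An active member of $e$ is selected in (c). Since $1-\exp(-\lambda w)\ge w/2$ for $0\le w\le1$,
\[
\Pr[\Gamma,\ \Sigma\cap I_2\ne\emptyset]\ge\mathbb E\Big[\mathbf 1_\Gamma\,\frac{y(I_2\cap e)}{2\theta}\Big]\ge y(I_2).
\]
The event in the lemma is contained in $\Gamma\cap\{\Sigma\cap I_2=\emptyset\}$. Its probability is therefore at most $y(\bN\setminus I_1)-y(I_2)=y(\bN\setminus I)$.
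\end{proof}

\subsection{The Protocol}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
Let $\eta=K^{-1/4}$. The nodes sample $\lceil K^{2/3}\rceil$ indices uniformly with replacement and announce which of these packets they hold. This takes $o(K)$ bits. Let $e$ have the empirical distribution of the sampled holder sets. With probability $1-o(1)$, this distribution is within total variation distance $\eta$ of that of the holder set of a uniformly chosen packet. Assume for now that it is.

Adding $\eta$ to each entry of $r^*/K$, for an optimal solution $r^*$ of~\eqref{eq:sw}, gives a solution of~\eqref{eq:lp}. Hence $Ky(\bN)\le R^*+o(K)$. Apply the rule independently to the true holder set of every packet, using the shared randomness. Let $S_i$ be the set of packets for which $i$ is selected, and put
\[
r_i=\big\lceil K\big(y_i+1/(NL)+2\eta\big)\big\rceil .
\]
Condition~\eqref{eq:valid} holds for $I=\bN$ by (a). For $I\ne\bN$, the quantity $|Z_v\setminus S_I|$ is a sum of $K$ independent indicators. By Lemma~\ref{lem:rule}, its mean is at most $r(\bN\setminus I)-\eta K$. By Hoeffding's inequality the plan is valid with probability $1-o(1)$. Moreover, $r(\bN)L\le R^*L+K+o(K)$.

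The plan is made public in three steps.

First, each center broadcasts its set, and each exposed node lists its symmetric difference with its center. For large $K$, near nodes differ in at most $8\theta K$ packets. By~\eqref{eq:list}, this step takes $O(K\sqrt N\log N)+o(K)$ bits. It makes selection (b) public.

Second, each node broadcasts the syndrome of the indicator vector of its set, in a binary linear code with minimum distance greater than $16\theta K$. By the Gilbert--Varshamov bound, $O(\theta K\log N)$ bits per node suffice. (If $16\theta\ge1/2$, the node sends the vector itself.) Every node near $v$ can now compute $X_v$.

Third, selections (a), (c) and (d) amount to at most $2N+1$ queries per packet. Each query asks for the first holder in a public ordered list of nodes. In (d) the nodes in the list know whether $v$ misses the packet, and they respond only if it does. Exposed nodes need not respond in (d), since their sets are public and the later nodes in the list can account for them.

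Each query is run for all packets in parallel. For each of the $N$ places in the ordered lists, in turn, every node announces the packets for which it responds at that place. This uses at most $(2N+1)N^2$ announcements. The expected number of responses per packet is at most
\[
1+\lambda/\theta+N(\theta+\eta)=O(\sqrt N\log(NL))+o(1).
\]
By~\eqref{eq:list}, the three steps together take $O(K\sqrt N\log N\log(NL))+o(K)$ bits in expectation.

Finally, each node $v$ checks~\eqref{eq:valid} for itself and reports one bit. If any node objects, all nodes publish their sets and adopt an optimal plan with full supports. Lemma~\ref{lem:code} then completes the exchange. The protocol is correct even when the sample is inaccurate, because a node responds only for packets that it holds. An inaccurate sample or an objection has probability $o(1)$. In that case the cost is at most $K$ times a function of $N$ and $L$, so these events add $o(K)$ to the expectation.
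\end{proof}

\section{Set Reconciliation}\label{sec:rec}

Suppose now that each node holds a set of $L$-bit items with no agreed indices, and that all nodes want the union. They know only an upper bound $\bar K\ge2$ on its size. Numbering the items of the union defines a packet distribution, and hence a value $R^*$.

\begin{corollary}
For every integer $\gamma\ge1$ there is a broadcast protocol with shared randomness that has the following property on every input. Conditioned on an event of probability at least $1-1/\bar K$, all nodes learn the union, and the expected number of bits is at most
\[
(1+2/\gamma)R^*L+O\big((\gamma R^*+N)\log(N\bar K)\log2\gamma\big).
\]
\end{corollary}

\begin{proof}
Hash the items to identifiers of $O(\log\bar K)$ bits, so that a collision in the union has probability at most $1/(2\bar K)$. A set of identifiers has a sketch of $O(k\log\bar K)$ bits from which anyone holding a set within symmetric difference $k$ can recover it~\cite{MTZ}.

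Node 1 broadcasts a random fingerprint of its identifier set, of length $O(\log(N\bar K))$. It then broadcasts sketches for $k=1,2,4,\dots$. After each sketch, every node reports whether it has recovered a set that matches the fingerprint. The length of the fingerprint is chosen so that a false match anywhere has probability at most $1/(2\bar K)$. Any two nodes differ in at most $2\mu\le2R^*$ items, so all nodes succeed once $k\ge2R^*$.

The nodes then list, in turn, their identifiers that are not yet known to all. There are $|Z_1|\le R^*$ of these. At a total cost of $O((R^*+N)\log(N\bar K))$ bits, all nodes now share a numbering of the union, and Theorem~\ref{thm:finite} applies.
\end{proof}

\section{Conclusion}\label{sec:con}

Knowledge of the packet distribution is not needed to attain the optimal cost of cooperative data exchange to first order, provided that $L\gg\log K$ and $R^*L\gg N\log N$. For long files, a fixed number of data rounds and sufficiently large $N$ and $L$, its worst-case value is $\sqrt{\min\{N,L\}}$ bits per packet, up to logarithmic factors.

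Two questions remain open. Theorem~\ref{thm:converse} does not exclude a smaller redundancy when the number of data rounds grows polynomially with $\min\{N,L\}$. Also, the upper bound with $\sqrt N$ is proved only for $K\to\infty$, and we do not know whether it holds when $K$ is comparable to $N$.

\appendix[Proof of Theorem~\ref{thm:converse}]

We first construct a random packet distribution. We then prove two lemmas that together limit the progress made in one data round.

\subsection{The Packet Distribution}

Let $m$ be the largest integer with $m\le m_0$ and $m\equiv1\pmod n$. Then $m\ge m_0/2$ and $m>n\ge10$. Put
\[
t=\Big\lfloor\frac K{nm}\Big\rfloor,\quad u=mt,\quad K_0=nu,\quad d=u-t,\quad g=nm-m+1,\quad G=g/n .
\]
Then $t\ge2n^3$, $K_0\ge K/2$ and $gt=K_0-d$. Moreover, $G$ is an integer with $G\ge0.9m$. We give $K-K_0$ packets to every node, fix their contents, and ignore them from now on.

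Index the other packets by $[m]\times[t]\times\mathbb Z_n$. A pair $(b,l)\in[m]\times[t]$ is a \emph{position}. The $nt$ packets with first coordinate $b$ form the \emph{slice} $Q_b$. Let $x=(x_1,\dots,x_G)$, where each $x_\alpha$ maps positions to $\mathbb Z_n$. It defines a packet distribution as follows.
\begin{itemize}
\item For each of the $g$ pairs $a=(\alpha,c)\in[G]\times\mathbb Z_n$, a \emph{leader} holds the $u$ packets
\[
U_a=\{(b,l,x_\alpha(b,l)+c):(b,l)\in[m]\times[t]\}.
\]
\item Each leader has $m$ \emph{followers}. Follower $b$ holds $Y_{ab}=U_a\setminus B_{ab}$, where $B_{ab}=U_a\cap Q_b$. Thus $|B_{ab}|=t$ and $|Y_{ab}|=d$. The leader and its followers form \emph{cluster} $a$.
\item All remaining nodes hold one fixed set $W$ of $d$ packets. There is at least one such node, because $g(m+1)<2nm^2\le N$.
\end{itemize}

Call $x$ \emph{good} if every set of $k\ge1$ leaders jointly holds at least $d+kt$ packets. For good $x$, giving rate $t$ to each leader satisfies~\eqref{eq:sw}. A follower misses $K_0-d=gt$ packets, so $R^*=K_0-d$.

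\begin{lemma}\label{lem:good}
At least half of all $x$ are good.
\end{lemma}

\begin{proof}
Let $x$ be uniform, and fix a set of $k$ leaders. The requirement holds for $k=1$. It also holds for $k>g-G$, because the set then contains all $n$ leaders with some first index $\alpha$, and these hold every packet.

Let $2\le k\le g-G$. The fractions of packets held at the $u$ positions are independent. If $k_\alpha$ of the leaders have first index $\alpha$, each fraction has mean
\[
1-\prod_\alpha(1-k_\alpha/n)\ge1-(1-1/n)^k .
\]
Their average must be at least $(d+kt)/K_0=1/n+(k-1)/(nm)$. The displayed lower bound minus this requirement is concave in $k$. At $k=2$ it equals $(1-1/n-1/m)/n$. At $k=g-G$ it is at least $G/(nm)-\exp(-G(1-1/n))\ge0.9/n-\exp(-0.8m)$. Both values are at least $1/(2n)$, so the same holds throughout the range.

By Hoeffding's inequality, the requirement fails with probability at most $\exp(-u/(2n^2))\le\exp(-nm)$. There are at most $2^{nm}$ sets of leaders, and $2^{nm}\exp(-nm)\le1/2$.
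\end{proof}

Let $x$ be uniform over the good values, and let $P$ be an independent uniform file. Suppose, for a contradiction, that some $M$-round protocol has redundancy at most
\[
\rho=\frac{mK_0}{2n^4}.
\]
Since $m^2\le L$, $G\ge0.9m$ and $t\ge2n^3$, we have
\begin{equation}\label{eq:rho}
\rho\le\frac{tL}{2n^3}\qquad\text{and}\qquad\rho+1\le\frac{Gu}{2n^2}.
\end{equation}

Fix the shared randomness so that the transcript $\tau$ has average length at most $(K_0-d)L+\rho$. Transcripts are prefix-free, so $H(\tau)\le(K_0-d)L+\rho$. If $Y$ is $W$ or one of the sets $Y_{ab}$, then $(\tau,P_Y,x)$ determines $P$. Hence $H(\tau\mid P_Y,x)\ge(K_0-d)L$, and
\begin{equation}\label{eq:waste}
I(P_Y;\tau\mid x)\le\rho .
\end{equation}
Since $W$ is fixed, $(\tau,P_W)$ determines $P$ even without $x$. Thus $I(P;\tau)\ge(K_0-d)L$, and
\begin{equation}\label{eq:leak}
I(x;P,\tau)=I(x;\tau\mid P)\le H(\tau\mid P)\le\rho .
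\end{equation}

Let $x'$ be a conditionally independent copy of $x$ given $(P,\tau)$, and let $U'_a$ be the leader sets that it defines. The protocol produces the same transcript $\tau$ on $(x',P)$ as on $(x,P)$.

\subsection{Progress in One Round}

Let $\tau_k$ be the transcript through data round $k$, so that $\tau_0$ is the control phase. Let $T_{a,k}$ denote the messages of cluster $a$ in round $k$, and put
\[
\sigma_{a,k}=\sum_{j=1}^kH(T_{a,j}\mid\tau_{j-1},x).
\]
For the next two lemmas, fix $0\le k<M$ and define
\[
\psi_{ab}=H(P_{B_{ab}}\mid P_{Y_{ab}},P_{U'_a},\tau_k,x,x').
\]

\begin{lemma}\label{lem:cluster}
For all $a$ and $b$, we have $\sigma_{a,k+1}\le\rho+tL-\psi_{ab}$.
\end{lemma}

\begin{proof}
Each $T_{a,j}$ is a function of $(\tau_{j-1},x,P_{U_a})$. By the chain rule and~\eqref{eq:waste},
\begin{align*}
\sigma_{a,k+1}&\le I(P_{U_a};\tau_k,T_{a,k+1}\mid x)\\
&=I(P_{Y_{ab}};\tau_k,T_{a,k+1}\mid x)+I(P_{B_{ab}};\tau_k,T_{a,k+1}\mid P_{Y_{ab}},x)\\
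&\le\rho+tL-H(P_{B_{ab}}\mid P_{Y_{ab}},\tau_k,T_{a,k+1},x).
\end{align*}
The messages $T_{a,k+1}$ are also a function of $(\tau_k,x',P_{U'_a})$. The last entropy is therefore at least $\psi_{ab}$.
\end{proof}

So a cluster can have sent much only if each block $B_{ab}$ is already partly determined. The next lemma transfers this from the block to its whole slice. Put
\[
V_{ab}=U_a\cup U'_a\cup Q_{b+1}\cup\dots\cup Q_m .
\]

\begin{lemma}\label{lem:slice}
There are numbers $\epsilon_{ab}\ge0$, whose average over all $a$ and $b$ is at most $2t$, such that
\[
H(P_{Q_b}\mid P_{V_{ab}},\tau_k,x,x')\le n\psi_{ab}+L\epsilon_{ab}+n^3\rho .
\]
\end{lemma}

\begin{proof}
Let $a=(\alpha,c)$ and $h=n^3$. Let $\xi=\xi_{\alpha b}$ be the restriction of $x_\alpha$ to the positions with first coordinate less than $b$. Given $(P,\tau,x,x')$, draw $x^1,\dots,x^h$ independently from the conditional law of $x$ given $(P,\tau,\xi)$. Each $(x^i,x',P,\tau)$ has the same law as $(x,x',P,\tau)$.

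Let $B^i$ and $Y^i$ be the sets $B_{ab}$ and $Y_{ab}$ defined by $x^i$. The set $Y^i$ agrees with $U_a$ on the slices before $b$ and avoids $Q_b$. Hence $Y^i\cup U'_a\subseteq V_{ab}$. Write $\mathcal C=(P_{V_{ab}},\tau_k,x,x',x^1,\dots,x^h)$. Since conditioning reduces entropy,
\begin{equation}\label{eq:block}
H(P_{B^i}\mid\mathcal C)\le H(P_{B^i}\mid P_{Y^i},P_{U'_a},\tau_k,x^i,x')=\psi_{ab}.
\end{equation}
The copies reveal little about the file. Indeed, $\xi$ is a function of $x$, so~\eqref{eq:leak} gives
\[
I(x^1,\dots,x^h;P,\tau\mid x,x')\le h\big(H(x\mid\xi)-H(x\mid P,\tau,\xi)\big)\le h\rho .
\]
Consequently,
\begin{equation}\label{eq:copies}
H(P_{Q_b}\mid P_{V_{ab}},\tau_k,x,x')\le H(P_{Q_b}\mid\mathcal C)+h\rho .
\end{equation}

We use the fractional form of Shearer's inequality~\cite{MT}. If nonnegative weights $w_A$ on subsets of $Q$ satisfy $\sum_{A\ni j}w_A\ge1$ for every $j\in Q$, then $H(P_Q)\le\sum_Aw_AH(P_A)$. Let $c_j$ be the number of indices $i$ with $j\in B^i$. Give weight $n/h$ to each $B^i$ and weight $(1-nc_j/h)_+$ to each singleton $\{j\}\subseteq Q_b$. Apply the inequality for each value of $\mathcal C$ and average. By~\eqref{eq:block},
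\[
H(P_{Q_b}\mid\mathcal C)\le n\psi_{ab}+L\epsilon_{ab},\qquad\text{where }\epsilon_{ab}=\mathbb E\sum_{j\in Q_b}(1-nc_j/h)_+ .
\]
Together with~\eqref{eq:copies}, this is the stated inequality.

It remains to bound the average of $\epsilon_{ab}$. Given $(P,\tau,\xi)$, the count $c_j$ is binomial with parameters $h$ and some $p_j$. The conditional mean of $(1-nc_j/h)_+$ is therefore at most $|1-np_j|+n\sqrt{p_j/h}$. The $n$ values $p_j$ at a position $(b,l)$ are a cyclic shift of the conditional law of $x_\alpha(b,l)$. Let $\nu_{\alpha bl}$ be the expected $\ell_1$ distance of that law from the uniform one. Summing over the $n$ packets at each position and using the Cauchy--Schwarz inequality gives
\[
\epsilon_{ab}\le\sum_{l=1}^t\big(n\nu_{\alpha bl}+n\sqrt{n/h}\big)=\sum_{l=1}^t(n\nu_{\alpha bl}+1).
\]
By the chain rule, Lemma~\ref{lem:good} and~\eqref{eq:leak},
\[
\sum_{\alpha,b,l}H\big(x_\alpha(b,l)\mid P,\tau,\xi_{\alpha b}\big)\ge H(x\mid P,\tau)\ge Gu\log n-1-\rho .
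\]
By the inequalities of Pinsker and Jensen, the average of the $Gu$ numbers $\nu_{\alpha bl}$ is at most $\sqrt{2(\rho+1)/(Gu)}$. This is at most $1/n$ by~\eqref{eq:rho}. Hence the average of $\epsilon_{ab}$ is at most $2t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Let $\chi_k=H(\tau_k\mid x)=I(P;\tau_k\mid x)$. The control phase is a function of $x$, so $\chi_0=0$. Since all nodes decode, $\chi_M\ge(K_0-d)L>K_0L/2$.

Fix $k<M$. By~\eqref{eq:leak},
\[
I(P;x'\mid\tau_k,x)\le I(x';P,\tau,x)=I(x';P,\tau)\le\rho .
\]
For any cluster $a$, reveal first the packets in $U_a\cup U'_a$ and then the slices $Q_m,\dots,Q_1$. Lemmas~\ref{lem:slice} and~\ref{lem:cluster} give
\begin{align*}
K_0L-\chi_k&\le\rho+H(P\mid\tau_k,x,x')\\
&\le\rho+2uL+\sum_{b=1}^mH(P_{Q_b}\mid P_{V_{ab}},\tau_k,x,x')\\
&\le\rho+2uL+nm(\rho+tL-\sigma_{a,k+1})+L\sum_{b=1}^m\epsilon_{ab}+n^3m\rho .
\end{align*}
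The terms $K_0L$ and $nmtL$ cancel. Averaging over $a$ and using $g\le nm$, we obtain
\[
\sum_a\sigma_{a,k+1}\le\chi_k+4uL+(1+nm+n^3m)\rho .
\]

Let $T_{0,j}$ denote the messages sent in round $j$ by the nodes outside the clusters. It is a function of $(\tau_{j-1},P_W)$, so~\eqref{eq:waste} gives
\[
\sum_jH(T_{0,j}\mid\tau_{j-1},x)\le I(P_W;\tau\mid x)\le\rho .
\]
By subadditivity within each round and by~\eqref{eq:rho},
\[
\chi_{k+1}\le\rho+\sum_a\sigma_{a,k+1}\le\chi_k+4uL+2n^3m\rho\le\chi_k+5uL .
\]
Thus $\chi_M\le5MuL=K_0L/2$, a contradiction. Every $M$-round protocol therefore has redundancy greater than $mK_0/(2n^4)\ge Km_0/(8n^4)$.
\end{proof}

\end{document}
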